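\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A First-Moment Proof of Cyclic Optimality\\ in Query/Hit Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Query/Hit (Q/H) model, a learner must identify a source from the times at which patterns of its choice occur. Shariatnasab, Rini, Shirani, and Iyengar showed that, for Markov sources and static queries, it is optimal to repeat one cycle of patterns, and that the best error exponent is the largest ratio of divergence to expected time over all cycles. This work gives a short, complete proof of their theorem. The only limit theorem used is the law of large numbers for identically distributed variables, applied to one pair of consecutive queries at a time. The proof needs neither the Neyman--Pearson lemma nor the Chernoff--Stein lemma, and it involves no variance estimate and no counting of cycles. It covers every Type~I error level in $(0,1)$ and allows infinite divergences.
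\end{abstract}

\section{Introduction}

A party that must classify a data stream is often not allowed to read it, for reasons of privacy or bandwidth. It may still be allowed to ask when a given event next happens. The Query/Hit (Q/H) model of Shariatnasab, Rini, Shirani, and Iyengar \cite{srsi} describes this kind of access. Bob names a pattern, and Alice, who holds the stream, reports the time of its next occurrence. Bob then names another pattern, and so on.

An informative pattern may take long to appear, so Bob has to weigh evidence against time. Both depend on the previous pattern as well as the current one, since each search starts where the last one ended. The main theorem of \cite{srsi} resolves this tradeoff for Markov sources when the queries are fixed in advance: Bob should repeat the cycle of patterns with the largest Kullback--Leibler (KL) divergence per unit of expected time. Our purpose is to prove this theorem with less machinery.

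\paragraph{Relevant Works}
The only earlier proof known to us is the one in \cite{srsi}, whose arXiv version we follow. After factorizing the law of the hit times, it takes four steps. It (i) fixes the decision rule by the Neyman--Pearson lemma, (ii) appeals to Chebyshev-type concentration for a sum of non-identically distributed terms, (iii) finds the exponent of every query sequence, citing the converse of the Chernoff--Stein lemma \cite{cover}, and (iv) expands the numerator and denominator of that exponent over cycles with multiplicities. These steps are given in outline. Carrying them out also requires a second-moment bound for log-likelihood ratios on an infinite alphabet, and an estimate for the queries that lie on no completed cycle.

The tools we use are classical. Inequality \eqref{eq:change} below is the basic change of measure of the information-spectrum method \cite[Lemma~4.1.2]{han}, \cite{nh}, and quantile thresholds come from the same method \cite[Ch.~2]{tan}. Applying the strong law to each stream of samples separately is familiar from bandit lower bounds \cite{lai}; for a recent Stein-type converse of this form, see \cite[App.~E.2]{ramdas}. The weights $D-\mu t$ are the standard device for optimal ratio cycles \cite{lawler}, and deleting cycles from a walk is equally standard \cite{karp}. Optimal ratios of infinite walks are treated in \cite{bbl}. Divergence per unit cost also governs controlled sensing with non-uniform costs \cite{nv,vcg}.

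\paragraph{Contributions}
The theorem and the factorization are due to \cite{srsi}. Our contribution is a shorter route from the one to the other.
\begin{itemize}
\item We group the observations by the pair of queries that produced them. Each group is independent and identically distributed (IID), so first moments suffice. This replaces step (ii) and the moment bound it needs.
\item We never compute the exponent of a general query sequence. A one-sided bound on its log-likelihood ratio is enough, and it holds because deleting a cycle cannot lower the weight of a walk. This replaces step (iv).
\item A one-line inequality then handles all decision rules at once. This replaces steps (i) and (iii).
\end{itemize}
The resulting proof also extends the range of Type~I error levels from $(0,\frac12)$ to $(0,1)$ and allows infinite divergences.

\textit{Notation:} We write $Z_s^t$ for $(Z_s,\dots,Z_t)$. Logarithms are natural, and $\exp(-\infty)=0$. A log-likelihood ratio $\log(p/p')$ is $-\infty$ if $p=0$, and $+\infty$ if $p>0=p'$. The negative part of $x$ is $x^-=\max\{-x,0\}$.

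\section{Problem Formulation}

\subsection{The Q/H Setup}
Let $P_1$ and $P_2$ be the laws of two time-homogeneous Markov sources of order $\ell$ on a finite alphabet $\mathcal Z$. Alice's stream $Z_1,Z_2,\dots$ has law $P_\Omega$, where $\Omega=1$ with probability $\pi_0$ and $\Omega=2$ otherwise. Fix a query length $m\ge\ell$ and a nonempty set $\mathcal Q\subseteq\mathcal Z^m$ of patterns. In \cite{srsi}, $\mathcal Q=\mathcal Z^m$.

A \emph{static strategy} $\mathbf B$ consists of queries $q_1,q_2,\ldots\in\mathcal Q$, chosen in advance, and a sequence of decision rules. Starting from $T_0=0$, Alice returns the hit times
\begin{align*}
T_i=\min\{t>T_{i-1}: Z_t^{t+m-1}=q_i\}.
\end{align*}
The $n$-th rule maps $(T_1,\dots,T_n)$ to a guess $\widehat\Omega_n\in\{1,2\}$.\footnote{In the formulation of \cite{srsi}, the $n$-th rule reads $n-1$ hits. The exponent is the same, because $\mathbb E(T_n)/\mathbb E(T_{n-1})\to1$.} The model presupposes that Alice always answers, that is, every $T_i$ is almost surely finite under both hypotheses. The hit times then have finite means (Appendix~\ref{app:conv}).

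\subsection{The Error Exponent}
Write $\alpha_n=P_1(\widehat\Omega_n=2)$ and $\beta_n=P_2(\widehat\Omega_n=1)$. The exponent of $\mathbf B$ is
\begin{align*}
e(\mathbf B)=\limsup_{n\to\infty}\frac{-\log\beta_n}{\mathbb E(T_n)},
\end{align*}
where $\mathbb E=\pi_0\mathbb E_{P_1}+(1-\pi_0)\mathbb E_{P_2}$. For $\epsilon\in(0,1)$, let $e^*(\epsilon)$ be the supremum of $e(\mathbf B)$ over static strategies with $\limsup_n\alpha_n\le\epsilon$.

\subsection{IID Binary Example}
\label{sec:example}
A small example shows why cycles matter. Let the sources be IID Bernoulli with parameters $p$ and $1-p$, where $0<p<\frac12$, and let $m=2$. The time between two hits of $01$ is the length of a run of ones plus the length of a run of zeros. Switching the hypothesis only swaps the laws of these two independent lengths. Thus the gaps between hits of $01$ carry no information, and the same holds for $10$.

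If Bob alternates between $01$ and $10$, he sees each run length separately. With $d=(1-2p)\log\frac{1-p}{p}$, the two runs have divergences $d/(1-p)$ and $d/p$, and their total expected length is $1/(1-p)+1/p$. Alternating therefore earns divergence $d>0$ per unit of time.

\section{Theoretical Analysis}

We first recall the factorization from \cite{srsi}. Put $q_0=0$, a symbol not in $\mathcal Q$, and call $a_i=(q_{i-1},q_i)$ the $i$-th \emph{arc}. Let $\Delta T_i=T_i-T_{i-1}$. Since $\ell\le m$, the windows $Z_t^{t+m-1}$ form a first-order Markov chain. For this chain, $T_i$ is a stopping time at which the state equals the constant $q_i$. By the strong Markov property \cite[Sec.~5.2]{durrett}, the chain from $T_i$ onward is independent of its past and has the law of the chain started at $q_i$. Hence
\begin{align}
\label{eq:product}
P_j(\Delta T_1=x_1,\dots,\Delta T_n=x_n)=\prod_{i=1}^n p_{j,a_i}(x_i),
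\end{align}
where the distribution $p_{j,a}$ depends only on the hypothesis $j$ and the arc $a$. Each arc has a divergence and a mean duration:
\begin{align*}
D_a&=D_{KL}(p_{1,a}\,\|\,p_{2,a})\in[0,\infty],\\
t_a&=\sum_{x\ge1}x\big(\pi_0p_{1,a}(x)+(1-\pi_0)p_{2,a}(x)\big)\in[1,\infty).
\end{align*}
A \emph{cycle} is a sequence of arcs $(v_1,v_2),\dots,(v_k,v_1)$ with $k\ge1$ and distinct $v_1,\dots,v_k\in\mathcal Q$.

One trivial case must be set aside, in which the first hit alone settles the test. Let
\begin{align*}
\sigma=\max_{v\in\mathcal Q}\ \sum_{x:\,p_{2,(0,v)}(x)=0}p_{1,(0,v)}(x)
\end{align*}
be the largest $P_1$-probability that the first hit rules out $P_2$. Note that $\sigma=0$ whenever the first-hit divergences $D_{(0,v)}$ are finite, as the proof in \cite{srsi} tacitly assumes.

We can now state the theorem. Its proof is in Appendix~\ref{app:proof}.

\begin{Theorem}[{cf.\ \cite[Theorem~1]{srsi}}]
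\label{th:1}
Let $\epsilon\in(0,1)$. For each cycle $\mathcal C$, put
\begin{align*}
\mu_{\mathcal C}=\frac{\sum_{a\in\mathcal C}D_a}{\sum_{a\in\mathcal C}t_a},
\end{align*}
and let $\mathcal C^*$ maximize this ratio. Suppose that $\sigma<1-\epsilon$ or $\mu_{\mathcal C^*}=\infty$. Then
\begin{align*}
e^*(\epsilon)=\mu_{\mathcal C^*}.
\end{align*}
This exponent is attained by repeating the patterns of $\mathcal C^*$ in cyclic order and using likelihood-ratio tests with $\alpha_n\le\epsilon$ for every $n$.
\end{Theorem}

\begin{Remark}
\label{rem:sharp}
The condition in Theorem~\ref{th:1} loses no generality, because the conclusion is false whenever the condition fails. Moreover, the condition always holds for stationary sources. Both facts are checked in Appendix~\ref{app:conv}.
\end{Remark}

The proof uses only the product form \eqref{eq:product} over finitely many arcs, with $1\le t_a<\infty$. It therefore also applies when each search uses only symbols that come after the previous match. For IID sources under that rule, the law of a gap depends only on the pattern sought, and we recover the single-query rule of \cite[Corollary~1]{srsi}.

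\begin{Corollary}
In the setting of Theorem~\ref{th:1}, suppose that $D_{(u,v)}=D_v$ and $t_{(u,v)}=t_v$ for all $u,v\in\mathcal Q$. Then it is optimal to repeat one pattern that maximizes $D_v/t_v$.
\end{Corollary}

Indeed, if $\nu$ is this maximum, summing $D_v\le\nu t_v$ around a cycle gives $\mu_{\mathcal C}\le\nu$, and a cycle of length one attains $\nu$. When matches may overlap, IID sources need not satisfy the hypothesis of the corollary, as Section~\ref{sec:example} shows.

\section{Conclusion}
Cyclic optimality in the static Q/H model follows from two observations. The evidence collected on each arc obeys the ordinary law of large numbers, and no cycle makes a profit once time is charged at the rate $\mu_{\mathcal C^*}$. Nothing beyond first moments is needed. Like the original theorem, the result concerns static strategies and makes no claim about adaptive ones.

\appendices

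\section{Proof of Theorem \ref{th:1}}
\label{app:proof}

We use the strong law of large numbers in this form: averages of IID variables with values in $(-\infty,\infty]$ and integrable negative part converge almost surely to their mean \cite[Sec.~2.4]{durrett}. The case of an infinite mean follows from the integrable case by truncating from above.

\begin{proof}
Write $\mu=\mu_{\mathcal C^*}$. Given a query sequence, let $\tau_n=\mathbb E(T_n)=\sum_{i\le n}t_{a_i}\ge n$, and let $L_n$ be the log-likelihood ratio of $P_1$ to $P_2$ for the first $n$ hits. By \eqref{eq:product}, $P_1$-almost surely,
\begin{align*}
L_n=\sum_{i=1}^nX_i,\qquad X_i=\log\frac{p_{1,a_i}(\Delta T_i)}{p_{2,a_i}(\Delta T_i)}>-\infty.
\end{align*}
Under $P_1$, the $X_i$ that share an arc $a$ are IID with mean $D_a$, and $\mathbb E_{P_1}X_i^-\le\mathbb E_{P_1}\exp(-X_i)\le1$. So, $P_1$-almost surely, every arc $a$ that is used infinitely often satisfies
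\begin{align}
\label{eq:lln}
\frac{\sum_{i\le n:\,a_i=a}X_i}{|\{i\le n:a_i=a\}|}\longrightarrow D_a.
\end{align}

\emph{Achievability.} Repeat $\mathcal C^*$. Each of its arcs is used $n/|\mathcal C^*|+O(1)$ times in $n$ queries, so \eqref{eq:lln} gives $\liminf_nL_n/\tau_n\ge\mu$, $P_1$-almost surely. Hence the quantiles
\begin{align*}
r_n=\sup\{r\in\mathbb R:P_1(L_n<r\tau_n)\le\epsilon\}
\end{align*}
satisfy $\liminf_nr_n\ge\mu$. Guess $1$ exactly when $L_n\ge r_n\tau_n$. Letting $r\uparrow r_n$ shows that $\alpha_n\le\epsilon$. Each outcome on which we guess $1$ has $P_2$-mass at most $\exp(-r_n\tau_n)$ times its $P_1$-mass. Thus $\beta_n\le\exp(-r_n\tau_n)$, and the exponent is at least $\mu$.

\emph{Converse.} We may assume $\mu<\infty$, so that $\sigma<1-\epsilon$. Every arc in $\mathcal Q^2$ lies on a cycle, so its weight $w_a=D_a-\mu t_a$ is finite. By the choice of $\mu$, no cycle has positive total weight.

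Take any static strategy $\mathbf B$ with $\limsup_n\alpha_n\le\epsilon$. If the walk $q_1,\dots,q_n$ repeats a pattern, a closest pair of equal patterns encloses a cycle. Deleting that cycle leaves a shorter walk of no smaller weight. When no repetition remains, fewer than $|\mathcal Q|$ arcs are left. So the original walk has weight at most $K=|\mathcal Q|\max_{a\in\mathcal Q^2}|w_a|$. Therefore, $P_1$-almost surely,
\begin{align*}
L_n-\mu\tau_n\le X_1+\underbrace{\sum_{i=2}^n(X_i-D_{a_i})}_{o(n)}+\underbrace{\sum_{i=2}^nw_{a_i}}_{\le K}.
\end{align*}
The first sum is $o(n)$ by \eqref{eq:lln}, since there are finitely many arcs and those used finitely often contribute $O(1)$.

Fix $r>\mu$. As $\tau_n\ge n$, almost surely on $\{X_1<\infty\}$ we have $L_n\le r\tau_n$ for all large $n$. Thus $\limsup_nP_1(L_n>r\tau_n)\le\sigma$. An outcome with $L_n\le r\tau_n$ has $P_1$-mass at most $\exp(r\tau_n)$ times its $P_2$-mass. Summing over the outcomes on which Bob guesses $1$ gives
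\begin{align}
\label{eq:change}
1-\alpha_n\le\exp(r\tau_n)\,\beta_n+P_1(L_n>r\tau_n).
\end{align}
Hence $\liminf_n\exp(r\tau_n)\beta_n\ge1-\epsilon-\sigma>0$, which implies $e(\mathbf B)\le r$. Let $r\downarrow\mu$.
\end{proof}

\section{Scope of the Assumptions}
\label{app:conv}

This appendix checks that our conventions do not narrow the statement in \cite{srsi}.

\noindent\textbf{Finite Means:} Suppose a hit occurs almost surely. Then the target is reachable from every window that the chain can visit before the hit. There are finitely many windows, so from each of these the target is reached within $|\mathcal Z|^m$ steps with probability at least some fixed $c>0$. The waiting time thus has a geometric tail and a finite mean.

\noindent\textbf{Necessity of the Condition:} Suppose $\sigma\ge1-\epsilon$. Bob can begin with a pattern that attains $\sigma$, and guess $1$ exactly when $T_1$ rules out $P_2$. Then $\alpha_n\le\epsilon$ and $\beta_n=0$, so $e^*(\epsilon)=\infty$. The conclusion of Theorem~\ref{th:1} therefore fails unless $\mu_{\mathcal C^*}=\infty$.

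This failure can occur. Take $m=\ell=1$, let $Z_1=0$ under $P_1$ and $Z_1=1$ under $P_2$, and let all later symbols be independent fair bits. Then $\sigma=1$, while every cycle has ratio zero.

\noindent\textbf{Stationary Sources:} We show that $\mu_{\mathcal C^*}<\infty$ forces $\sigma=0$, using the identity behind Kac's recurrence formula \cite{kac}. Let $q_1=v$, and let $I_t$ be the indicator of $Z_t^{t+m-1}=v$. By stationarity,
\begin{align*}
P_j(T_1=x)&=P_j(I_1^{x-1}=\mathbf 0)-P_j(I_1^x=\mathbf 0)\\
&=P_j(I_2^{x}=\mathbf 0)-P_j(I_1^x=\mathbf 0)\\
&=P_j(I_1=1)\sum_{y\ge x}p_{j,(v,v)}(y).
\end{align*}
Here $P_j(I_1=1)>0$, because $T_1$ is almost surely finite. If $P_2(T_1=x)=0$, then $p_{2,(v,v)}$ vanishes on $[x,\infty)$. Since $D_{(v,v)}<\infty$, so does $p_{1,(v,v)}$, and hence $P_1(T_1=x)=0$. This holds for every $v\in\mathcal Q$, so $\sigma=0$.

\end{document}
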